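# Augmented Value Iteration Takes Nearly Quartic Iterations on Deterministic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

On a deterministic Markov decision process with $n$ states, value iteration finds a cycle of highest average reward in $O(n^2)$ iterations. Madani, who proved this, also proposed *augmented value iteration*, in which every state has a self-arc whose reward is the best cycle mean found so far. He stated that the $O(n^2)$ bound carries over and conjectured that it is not tight. We show that the statement and the conjecture are both false. With his lazy tie-breaking rule, the algorithm can take $\Omega(n^4)$ iterations, even with fewer than $3n$ edges, polynomially bounded integer rewards and zero initial values. We also prove that $O(n^4\log^2 n)$ iterations always suffice, so the worst-case exponent is exactly four. For the variant that resets the values to a fixed vector in each phase, the worst case over all graphs and initial policies is $\Theta(n^3)$ iterations.

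## 1 Introduction

Solving a deterministic Markov decision process (DMDP) under the average reward criterion amounts to finding a cycle of maximum mean in a weighted directed graph. Karp's algorithm does this in $O(mn)$ time on $n$ vertices and $m$ edges [Kar78]. The problem is also a basic test case for the general MDP methods, and these behave very differently on it. Value iteration finds an optimal cycle in $\Theta(n^2)$ iterations in the worst case [Mad02b]. For Howard's policy iteration, quadratic lower bounds [HZ10, ACR25] were recently followed by an exponential one [ZY26].

In this paper we analyze an algorithm that lies between the two. *Augmented value iteration* [Mad02b, Section 5] inspects the cycles of each visited policy and gives every vertex a self-arc whose reward is the highest mean found. Like policy iteration, it passes through a sequence of improving cycles. Like value iteration, it never recomputes its values from a policy. Madani states that his argument for value iteration gives $O(n^2)$ iterations for this algorithm too, and he conjectures that the true bound is smaller. We know of no later analysis. The lower bounds for policy iteration do not apply, as they depend on its evaluation step.

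We show that the algorithm can take $\Omega(n^4)$ iterations. The graphs are sparse, the rewards are integers of $O(\log n)$ bits, and the initial values are zero. On the same graphs, plain value iteration finds the optimal cycle within $n$ iterations, so the self-arcs cost a factor of order $n^3$. As in [Mad02b], we assume throughout that a vertex keeps its edge in case of a tie. Madani's results on plain value iteration and on history walks are not affected.

The example leaves the algorithm without any polynomial bound, and we supply one: $O(n^4\log^2 n)$ iterations, for all real rewards and initial values.

Madani also announces a polynomial bound for variants that reset the values to a fixed vector after each improvement, and suggests looking for better bounds. We show that this resetting gives a worst case of $\Theta(n^2)$ phases and $\Theta(n^3)$ iterations, attained on dense graphs. Thus discarding the values is better in the worst case than keeping them.

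Section 2 gives the definitions. Section 3 describes the algorithm in terms of plain value iteration. Section 4 proves the lower bound and Section 5 the upper bound. Section 6 treats resetting, and Section 7 lists open problems.

## 2 Preliminaries

Let $G=(V,E,r)$ be a directed graph with real edge rewards, in which every vertex has an out-edge. We write $R(W)$ for the total reward of a walk $W$ and $\mu^*$ for the maximum mean of a cycle. A *policy* chooses one out-edge at each vertex. From initial values $x^{(0)}$, plain value iteration computes

$$D_0(v)=x_v^{(0)},\qquad D_t(v)=\max_{(v,u)\in E}\; r(v,u)+D_{t-1}(u).$$

Thus $D_t(v)$ is the highest *value* of a walk of length $t$ from $v$, where the value of a walk is its reward plus the initial value of its end vertex.

> For $t=1,2,\dots$
> 1. Each vertex $v$ chooses a best option among its edges $(v,u)$, of value $r(v,u)+x_u^{(t-1)}$, and its self-arc, of value $\mu_{t-1}+x_v^{(t-1)}$. The value of this option becomes $x_v^{(t)}$.
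> 2. The *estimate* $\mu_t$ is the highest mean of a cycle in the resulting policy, self-arcs included.

Figure 1: Augmented value iteration.

Figure 1 shows the augmented algorithm. The word *edge* will always mean an edge of $G$, never a self-arc. Tie-breaking is *lazy*: if the edge chosen in the previous iteration is again a best option, it is kept. Our results hold however the other ties are broken.

The mean of a cycle in the policy is the average of $x_v^{(t)}-x_v^{(t-1)}\ge\mu_{t-1}$ over its vertices. Hence $\mu_t\ge\mu_{t-1}$. If the inequality is strict, the estimate *rises* in iteration $t$. A *phase* is a maximal run of iterations with the same self-arc reward. We count iterations until $\mu_t=\mu^*$.

In Madani's algorithm the first iteration has no self-arcs. It is convenient to allow a *warm start*, in which a number $\mu_0\le\mu^*$ is given along with $x^{(0)}$. After its first iteration, his algorithm is a warm-started run. The next lemma gives the converse.

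**Lemma 2.1** *Given $G$, $x^{(0)}$ and $\mu_0$, there is a graph $G'$ with one more vertex and $n+1$ more edges with the following property. Every run on $G'$ that starts from zero values and without self-arcs produces the estimates $\mu_0,\mu_1,\dots$ of some warm-started run on $G$. The cycles of $G'$ are a loop of mean $\mu_0$ and the cycles of $G$, with unchanged means.*

**Proof.** Add a vertex $o$ with a loop of reward $\mu_0$, and add an edge $(v,o)$ of reward $x_v^{(0)}$ for each $v\in V$. Take initial values $\pi(o)=0$ and $\pi(v)=-H$ for $v\in V$, where $H>r(v,u)-x_v^{(0)}$ for all $(v,u)\in E$. In the first iteration every vertex chooses $o$. This gives the values $x^{(0)}$ on $V$ and the estimate $\mu_0$.

In the $t$-th iteration after that, the edge $(v,o)$ has value $x_v^{(0)}+\mu_0+\sum_{j=0}^{t-2}\mu_j$. The self-arc of $v$ has value at least $x_v^{(0)}+\sum_{j=0}^{t-1}\mu_j$, which is no smaller. So a choice of $(v,o)$ can be read as a choice of the self-arc.

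Finally, add $\pi(u)-\pi(v)$ to the reward of each edge $(v,u)$ and start from zero. This subtracts $\pi(v)$ from the value of every option of $v$, and it changes no cycle mean. □

From now on all runs are warm-started.

## 3 Records

We show that the augmented algorithm computes running maxima of plain value iteration. Put

$$M_t=\mu_0+\dots+\mu_{t-1},\qquad Y_t(v)=D_t(v)-M_t,\qquad y_t(v)=x_v^{(t)}-M_t .$$

The update becomes

$$y_t(v)=\max\Big\{y_{t-1}(v),\ \max_{(v,u)\in E} r(v,u)-\mu_{t-1}+y_{t-1}(u)\Big\}. \tag{1}$$

A time $t\ge1$ is a *record* of $v$ if $Y_t(v)\ge Y_j(v)$ for all $j<t$. It is a *strict record* if all these inequalities are strict.

**Lemma 3.1** *We have $y_t(v)=\max_{j\le t}Y_j(v)$. Moreover, suppose that $v$ chooses the edge $(v,u)$ in iteration $t$, and that $j<t$ satisfies $Y_j(u)=y_{t-1}(u)$. Then*

$$\mu_j=\mu_{t-1},\qquad D_{j+1}(v)=r(v,u)+D_j(u),\qquad Y_{j+1}(v)=y_t(v).$$

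**Proof.** For every edge $(v,u)$ and every $j<t$,

$$r(v,u)-\mu_{t-1}+Y_j(u)\le r(v,u)-\mu_j+Y_j(u)\le Y_{j+1}(v).$$

Equality holds when $j=t-1$ and the edge attains $D_t(v)$. The formula for $y_t$ follows from (1) by induction. Under the second hypothesis, the left side equals $y_t(v)\ge Y_{j+1}(v)$, so equality holds throughout. □

**Lemma 3.2** *(a) If $v$ chooses an edge in iteration $t$, then $v$ has a record $t'\le t$ in the same phase such that $Y_{t'}(v)=y_t(v)$ and the edge attains $D_{t'}(v)$.*

*(b) At a strict record $t$, the vertex $v$ chooses an edge attaining $D_t(v)$. It keeps that edge until its next strict record or the end of the phase.*

**Proof.** Part (a) is Lemma 3.1 with $t'=j+1$. At a strict record the self-arc is not a best option, and (a) can only hold with $t'=t$. Within a phase, the value of an edge in (1) never decreases. So the edge remains a best option while $y(v)$ is unchanged, and laziness retains it. □

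The next lemma is the standard argument for cycle detection in the Bellman–Ford algorithm (see [CG99]).

**Lemma 3.3** *If $n$ consecutive iterations use the same self-arc reward $\mu<\mu^*$, the estimate rises in the last of them.*

**Proof.** Let $t$ be the last iteration. Some vertex has a strict record at $t$, since otherwise summing (1) around an optimal cycle gives $\mu^*\le\mu$.

Let $s(v)$ be the last strict record of $v$ up to time $t$. If $s(v)>t-n$, then $v$ still holds the edge $(v,u)$ that it chose at time $s(v)$. If $s(v)>t-n+1$, then (1) shows that $y(u)$ increased at time $s(v)-1$, so $s(u)\ge s(v)-1$. From a vertex with $s(v)=t$ we can therefore follow $n$ chosen edges, and these contain a cycle.

Each edge of this cycle satisfies

$$y_t(v)=r(v,u)-\mu+y_{s(v)-1}(u)\le r(v,u)-\mu+y_t(u).$$

The inequality is strict when $u$ maximizes $s$ on the cycle. Summing shows that the mean of the cycle exceeds $\mu$. □

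For the upper bounds we need to know how a new cycle is put together.

**Lemma 3.4** *Suppose the estimate rises in iteration $t$. Then there are vertices $u_1,\dots,u_q,u_{q+1}=u_1$, each with a record at $t$, and walks $W_h$ from $u_{h+1}$ to $u_h$ of lengths $1\le\ell_h\le\min(n,t)$, such that*

$$D_t(u_{h+1})=R(W_h)+D_{t-\ell_h}(u_h) \tag{2}$$

*and*

$$\sum_{h=1}^q\big(D_t(u_h)-D_{t-\ell_h}(u_h)-\ell_h\mu_t\big)=0. \tag{3}$$

**Proof.** Let $Z$ be a cycle of mean $\mu_t$ in the policy. For $u\in Z$, fix $j<t$ with $Y_j(u)=y_{t-1}(u)$ and put $\ell=t-j$. Apply Lemma 3.1 to the edge $(v,u)$ of $Z$. It gives $\mu_j=\mu_{t-1}$, so $\ell\le n$ by Lemma 3.3. It also gives $Y_{j+1}(v)=y_t(v)$.

If $j+1<t$, this last value equals $y_{t-1}(v)$, and we can apply the lemma again to the edge of $Z$ entering $v$. After $\ell$ such steps we reach a vertex $F(u)\in Z$ with a record at $t$, and the traversed walk satisfies (2).

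Let $u_1,\dots,u_q$ be a periodic orbit of $F$. Its walks together make a whole number of laps of $Z$, so their total reward is $\mu_t\sum_h\ell_h$. Summing (2) gives (3). □

## 4 A Quartic Lower Bound

The quadratic bound for value iteration is proved by deleting closed subwalks from a best walk. Such a deletion moves part of the walk to earlier iterations. In the augmented algorithm the self-arcs were worth less in those iterations, and so the argument breaks down.

Our example has two long cycles, the *clocks*, one of which is optimal. Each clock has a record at only one vertex at a time. By Lemma 3.2(a), it stays out of the policy as long as the estimate keeps rising. The rest of the graph has $\Theta(n^3)$ cycles, each given by a length, a back edge and a selector vertex. The clocks reveal one slightly better cycle every $\Theta(n)$ iterations. Because their lengths differ, the selector changes each time. Because their means differ slightly, the signal that picks the selector keeps pace with the estimate.

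### 4.1 The Graph

Fix an integer $k\ge100$ and put

$$p=160k+5,\qquad C=100k^3,\qquad T=6k^3p,\qquad \sigma=\frac1{40kp},$$

$$e(t)=k^2-1-\sigma t,\qquad c_u=C+5k^2-ku,\qquad \eta_i=\frac{p-i}{2p^2}.$$

Note that $5k^2/6\le e(t)<k^2$ for $0\le t\le T$. The vertices are:

- the clock vertices $a_i$ for $i\in\mathbb Z_{2p}$ and $b_i$ for $i\in\mathbb Z_{325k}$;
- the *lane* $v_0,\dots,v_{p-1}$;
- the *selectors* $z_0,\dots,z_{k-1}$;
- the vertices $g$, $h$ and $f_j$ for $j\in\mathbb Z_5$.

The edges are as follows.

| Edge | Range | Reward |
|---|---|---|
| $a_i\to a_{i-1}$ | all $i$ | $0$ |
| $b_i\to b_{i-1}$ | all $i$ | $-2\sigma$ |
| $f_j\to a_i$ | $i\equiv j-1 \pmod 5$ | $0$ |
| $v_0\to a_i$ | $i\equiv-1\pmod p$ | $0$ |
| $v_i\to v_{i-1}$ (*lane edge*) | $1\le i<p$ | $0$ |
| $v_i\to f_{i-1}$ (*mask edge*) | $0\le i<p$ | $-C-\eta_i$ |
| $v_{5u}\to g$ (*back edge*) | $1\le u\le7k$ | $-c_u$ |
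| $g\to z_j$ | all $j$ | $0$ |
| $z_j\to h$ | all $j$ | $j$ |
| $z_j\to b_i$ | $i\equiv5j-1\pmod{5k}$ | $j$ |
| $h\to v_i$ | $i\equiv 0\pmod 5$ | $0$ |

Every cycle other than the clocks has the form

$$v_{5u}\to g\to z_j\to h\to v_i\to v_{i-1}\to\dots\to v_{5u}. \tag{4}$$

Its length is $i-5u+4$ and its reward is $-(c_u-j)<0$. So $\mu^*=0$, and the $a$-clock is the only optimal cycle.

We start with $\mu_0=-k^2$. The initial values of the clocks are given by the case $t=0$ of

$$D_t(a_i)=-2C\,\big((t-i)\bmod 2p\big),\qquad D_t(b_i)=2e(t+1)-2C\,\big((t-i)\bmod 325k\big).$$

These formulas then hold for all $t$. A clock vertex has a *pulse* when its residue is zero. The vertices $v_0$ and $f_0$ start at $0$, the vertex $z_0$ starts at $2e(0)$, and all remaining vertices start at $-2C$. Outside the clocks, the *pulses* are the times listed in the next lemma.

**Lemma 4.1** *For $0\le t\le T$, plain value iteration has the values below. For $t\ge1$ they are attained only as indicated.*

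| Vertex | Time $t$ | $D_t$ | Attained through |
|---|---|---|---|
| $f_j$ | $t\equiv j\pmod 5$ | $0$ | the $a$-clock |
| $v_i$ | $t\equiv i\pmod p$ | $0$ | $v_{i-1}$ (the $a$-clock if $i=0$) |
| $h$ | $t\equiv1\pmod 5$ | $0$ | $v_{(t-1)\bmod p}$ |
| $z_j$ | $t\equiv5j\pmod{5k}$ | $j+2e(t)$ | the $b$-clock |
| $z_j$ | $t\equiv2\pmod 5$ | $j$ | $h$ |
| $g$ | $t\equiv5j+1\pmod{5k}$ | $j+2e(t-1)$ | $z_j$ |
| $g$ | $t\equiv3\pmod 5$ | $k-1$ | $z_{k-1}$ |

*At all other times, $D_t$ is at most $-2C$ at $f_j$, at most $-0.9C$ at $v_i$ and $h$, and at most $-0.9C+k$ at $z_j$ and $g$.*

**Proof.** Use induction on $t$. A mask edge has value at most $-C$. A back edge has value at most $-(C-2k^2)+k+2k^2\le-0.9C$. An edge from $z_j$ to a clock vertex that is off pulse has value at most $k+2k^2-2C$. Every other edge passes on the value of its end vertex, increased by $j$ if it leaves $z_j$. This gives the table and the bounds. □

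### 4.2 One Window

*Window* $w$, for $0\le w<6k^3$, consists of the iterations $wp+s$ with $1\le s\le p$. We call $s$ the *local time*. Put $\varepsilon_w=-\mu_{wp}$. The window is *regular* if

- $e(wp)<\varepsilon_w\le k^2$,
- $\varepsilon_w$ is a fraction with denominator at most $p$, and
- $w=0$ or the estimate rose in window $w-1$.

Consider a regular window and write $\varepsilon=\varepsilon_w$. Let $L=L_w$ be the least integer with $L\equiv4\pmod5$ and $(L+1)\varepsilon>C$. Then

$$100k<L<120k,\qquad C-\varepsilon<L\varepsilon\le C+4\varepsilon .$$

For $1\le u\le 7k$ define

$$
\begin{aligned}
j_u&=\big(w+u+(L-4)/5\big)\bmod k,\\
\alpha_u&=L\varepsilon-c_u+j_u-2\big(\varepsilon-e(wp+5u+L-4)\big),\\
\beta_u&=L\varepsilon-c_u+k-1 .
\end{aligned}
$$

We have $\alpha_u<\beta_u$, $\beta_{u+1}=\beta_u+k$ and $\beta_1<0<\beta_{7k}$. Let $u^*$ be the least $u$ with $\beta_u>0$, so that $\beta_{u^*}\le k$. There are two cases.

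- If $\alpha_{u^*}>0$, the window is *early*. Put $s^*=5u^*+L-2$ and $j^*=j_{u^*}$.
- Otherwise it is *late*. Put $s^*=5u^*+L$ and $j^*=k-1$.

In both cases $s^*<155k<p$.

**Lemma 4.2** *In a regular window the estimate rises exactly once, and*

$$\varepsilon_{w+1}=\frac{c_{u^*}-j^*}{L},\qquad 0<\varepsilon_w-\varepsilon_{w+1}<\frac1{100}.$$

**Proof.** We go through the iterations of the window in order. Two facts hold as long as all earlier estimates lie in $[-k^2,0)$, which the steps below maintain.

First, neither clock is in the policy. Off pulse, the value $D$ of a clock vertex falls by at least $2C$ in one step, so its only records are its pulses. By Lemma 3.2(a), a whole clock would need at least $2p$ iterations in the current phase. By regularity there have been fewer.

Second, the running maximum of $Y(h)$ is attained only at the latest pulse of $h$, since $-0.9C+4k^2<0$. By Lemma 3.2(a), a cycle (4) in the policy at local time $s$ therefore satisfies

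$$s-5\le i\le s-1. \tag{5}$$

*Step 1: the lane.* At local time $i+d$ we say that $v_i$ has *age* $d$ and *excess* $D_{wp+i+d}(v_i)+d\varepsilon$. While the estimate is unchanged, the excess is the change in $Y(v_i)$ since its pulse. We claim the following for $i+d\le s^*$.

(i) At ages $1\le d\le L$, the only positive excess is that of $v_{5u^*}$ at local time $s^*$. Only its back edge attains it.

(ii) At age $L+1$ the excess is positive, and only the mask edge attains it.

The *offer* of an edge leaving $v_i$ at age $d$ is its value in plain value iteration plus $d\varepsilon$. A lane edge offers the excess of $v_{i-1}$ at the same age. So the excess of $v_i$ is the largest offer made at age $d$ by a non-lane edge of $v_0,\dots,v_i$.

For $d\le L+1$ we have $d\varepsilon\le C+5k^2$. By Lemma 4.1, a non-lane edge whose end vertex is off pulse then makes a negative offer. This covers the clock edges of $v_0$.

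A mask edge meets a pulse when $5\mid d$, and it offers $d\varepsilon-C-\eta_i$. This is negative for $d\le L$, by the choice of $L$. It is positive for $d=L+1$, because $(L+1)\varepsilon-C\ge1/p>\eta_i$. It also increases strictly with $i$. A back edge meets a pulse only when $d\equiv2,4\pmod5$. This proves (ii).

Since $p/5\equiv1\pmod k$, the back edge of $v_{5u}$ offers $\alpha_u$ at age $L-2$. It offers $\beta_u$ at age $L$. By the definition of $s^*$, the first positive offer of these two kinds is made to $v_{5u^*}$ at local time $s^*$.

At ages $L-2-5l$ and $L-5l$ with $l\ge1$, the back edge offers at most $\beta_u-5l\varepsilon$, because $e<\varepsilon$ throughout the window. Here $5u+d\le s^*$ forces $u\le u^*+l$. So the offer is at most $k(l+1)-5l\varepsilon<0$. This proves (i).

*Step 2: there is no rise before $s^*$.* Suppose the first rise occurs at local time $s<s^*$, through a cycle (4). By (5), $v_{5u}$ has age at least $1$.

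If its age is at most $L$, then its pulse was a strict record, and by (i) it has had no strict record since. So it still holds its lane edge, a contradiction.

If its age is at least $L+1$, then $v_{s-L-1}$ lies on the cycle, by (5). By (i) and (ii), this vertex has a strict record now and chooses its mask edge. This is again a contradiction.

*Step 3: the rise at $s^*$.* We first check that, in the window up to local time $s^*$, the following are strict records: all pulses of $h$ and $g$, and the pulses of $z_j$ at times $t\equiv2\pmod 5$.

Over the last $d$ steps, $-M$ has grown by at least $d\varepsilon$. Values off pulse are negative and pulse values are not, so only earlier pulses need to be compared.

- All pulses of $h$ have the same value.
- For $g$ at $t\equiv1\pmod 5$, a pulse $d$ steps earlier is higher by at most $k+2\sigma d<d\varepsilon$.
- For $z_j$ at $t\equiv2$ and $g$ at $t\equiv3\pmod 5$, let $t_0\ge wp$ be the last multiple of $5$ before $t$. An earlier pulse lies $d\ge2$ steps back. It is higher by at most $2e(t_0)+2\sigma(d-2)<d\varepsilon$.

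Now put $i=5u^*+L-4$ and apply Lemma 3.2(b). At local time $s^*$, the vertex $v_{5u^*}$ chooses $g$, while $v_{5u^*+1},\dots,v_i$ hold their lane edges, by (i). The vertex $h$ chose $v_i$ at local time $i+1$.

In an early window, $g$ chooses $z_{j^*}$ at local time $i+1$, and $z_{j^*}$ chooses $h$ at $i+2=s^*$. In a late window, $z_{k-1}$ chooses $h$ at $i+2$, and $g$ chooses $z_{k-1}$ at $i+3=s^*-1$. After these choices, $h$, $g$ and $z_{j^*}$ are off pulse up to local time $s^*$. They have no further record by then and keep their edges.

So the policy contains a cycle (4) of length $L$ and reward $-(c_{u^*}-j^*)$. It contains no other cycle (4), since they all pass through $g$. The number $L\varepsilon-c_{u^*}+j^*$ is positive in both cases and is at most $\beta_{u^*}\le k$. Hence the estimate rises, by at most $k/L<1/100$.

*Step 4: there is no further rise.* By (5), a cycle (4) in the policy at a local time $s>s^*$ passes through $v_{100k}$. From $s^*$ to the end of the window, the change in $Y(v_{100k})$ since its pulse is at most

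$$-0.9C+(60k+5)k^2<0 .$$

So $v_{100k}$ has no record in the new phase during this window. By Lemma 3.2(a) it chooses its self-arc. □

### 4.3 Keeping to the Schedule

It remains to show that $\varepsilon_w$ stays above $e(wp)$. When it comes close to $e(wp)$, the windows become early and the rises become very small.

**Lemma 4.3** *Every window $w<6k^3$ is regular.*

**Proof.** Put $\zeta_w=\varepsilon_w-e(wp)$. Then $\zeta_0=1$, window $0$ is regular, and

$$\zeta_{w+1}=\zeta_w+\frac1{40k}-(\varepsilon_w-\varepsilon_{w+1}).$$

Suppose all windows before $w_1$ are regular. By Lemma 4.2 we need only show that $\zeta_{w_1}>0$. Call a window $w<w_1$ *close* if $\zeta_w<1/4$. In a close window, the term $2(\varepsilon-e(\cdot))$ in $\alpha_u$ lies strictly between $0$ and $1$.

Let $w$ be close with $L_w=L_{w-1}=L$. Let $u',j'$ be the values of $u^*,j^*$ in window $w-1$. Then $L\varepsilon_w=c_{u'}-j'$, so in window $w$

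$$\beta_u=k(u-u')+k-1-j' .$$

- Suppose $j'<k-1$. Then window $w-1$ was early, $u^*=u'$ and $j_{u^*}=j'+1$. Hence $\alpha_{u^*}>0$ and $\varepsilon_w-\varepsilon_{w+1}=1/L$.
- Suppose $j'=k-1$. Then $u^*=u'+1$ and $\alpha_{u^*}>j_{u^*}\ge0$. If window $w-1$ was early, then $j_{u^*}=1$ and $\varepsilon_w-\varepsilon_{w+1}=2/L$.

In both cases window $w$ is early. It follows that if $w-1$ and $w$ are close and $L_{w-2}=L_{w-1}=L_w$, then

$$\varepsilon_w-\varepsilon_{w+1}\le\frac1{50k}. \tag{6}$$

If window $w_1-1$ is not close, then $\zeta_{w_1}>0.24$ and we are done. Otherwise let $w_0,\dots,w_1-1$ be the maximal run of close windows ending there. Then $w_0\ge1$ and $\zeta_{w_0}>0.24$. Put $N=w_1-w_0$ and $X=\varepsilon_{w_0}-\varepsilon_{w_1}$. Let $q$ be the number of $w$ with $w_0<w<w_1$ and $L_w\ne L_{w-1}$.

At each such change, $\varepsilon$ passes a new number $C/\Lambda$, where $\Lambda\le120k$ is a multiple of $5$. These numbers are at least $5C/(120k)^2>1$ apart, so $q\le X+1$. Inequality (6) applies to all but at most $2+2q$ windows of the run. Therefore

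$$X\le\frac N{50k}+\frac{4+2X}{100},\qquad\text{that is,}\qquad X\le\frac N{49k}+\frac2{49}.$$

We conclude that $\zeta_{w_1}=\zeta_{w_0}+N/(40k)-X>0.24-2/49>0$. □

**Theorem 4.4** *For every $k\ge100$ there is a DMDP with $n=806k+23$ vertices, fewer than $3n$ edges and polynomially bounded integer rewards, with the following properties. From zero initial values, augmented value iteration with lazy tie-breaking does not find the maximum mean in $960k^4=\Omega(n^4)$ iterations. From the same values, plain value iteration finds the optimal cycle within $n$ iterations.*

**Proof.** By Lemmas 4.2 and 4.3, every run from our warm start has $\mu_T<0=\mu^*$, and $T>960k^4$. Apply Lemma 2.1 with a polynomially bounded integer $H$, and multiply all rewards by $40kp^2$ to make them integers. The vertex and edge counts follow from Section 4.1.

For plain value iteration, consider the graph of Lemma 2.1 before the final change of rewards, which does not affect the choices. Let $t\ge2p$. In iteration $t+1$, the edge $(a_i,o)$ has value at most $-tk^2$. Following the clock for $\ell$ steps to $a_0$, where $1\le\ell\le2p$, and then moving to $o$ gives at least $-(t-\ell)k^2$. So every $a_i$ chooses its clock edge from iteration $2p+1\le n$ on. □

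## 5 A Nearly Matching Upper Bound

We sort records into at most $n^3$ types. A type can occur only while the estimate is below a threshold that moves with time. If the thresholds stood still, each rise would eliminate a type. The work lies in handling the thresholds that move upward.

### 5.1 Types of Records

Let $Z_1$ be an optimal cycle of $G_1=G$. Delete its vertices to get $G_2$, let $Z_2$ be an optimal cycle of $G_2$, and continue until no cycle is left. Let $Z_i$ have length $p_i$ and mean $\lambda_i$. Then $\sum_i p_i\le n$ and $\lambda_1\ge\lambda_2\ge\cdots$.

The *class* of a walk with at least $n$ edges is the least $i$ such that the walk meets $Z_i$. A walk of class $i$ lies in $G_i$. Let $D_t^i(v)$ be the highest value of a walk of class $i$ and length $t$ from $v$, or $-\infty$ if there is none.

The next lemma is a form of Nachtigall's expansion of max-plus matrix powers [Nac97]; see [MNS14] for sharper versions. We include the short proof.

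**Lemma 5.1** *For $t\ge2n^2$ we have $D^i_{t+p_i}(v)=D^i_t(v)+p_i\lambda_i$.*

**Proof.** Inserting a copy of $Z_i$ gives "$\ge$". For the converse, split a walk of class $i$ and length $t+p_i$ at a visit to $Z_i$. One part has at least $np_i$ edges, so it repeats a vertex among its positions $0,p_i,\dots,np_i$. The closed subwalk between these two positions has length $qp_i$ for some $q\ge1$, and its mean is at most $\lambda_i$. Delete it, and insert $q-1$ copies of $Z_i$ at the splitting point. □

For $t\ge2n^2$ we can thus write $D_t^i(v)=\lambda_it+\gamma_i(v,t\bmod p_i)$. A *type* is a tuple $\tau=(v,i,a,i',a')$ with $a\in\mathbb Z_{p_i}$ and $a'\in\mathbb Z_{p_{i'}}$. There are at most $n^3$ types. For real $t$ and $\mu$, define

$$A_\tau(t,\mu)=\min_{1\le\ell\le n}\Big[\lambda_it+\gamma_i(v,a)-\lambda_{i'}(t-\ell)-\gamma_{i'}(v,a'-\ell)-\ell\mu\Big].$$

We consider only types for which $\gamma_i(v,a)$ and this minimum are finite. At an integer $t\ge3n^2$ with residues $a$ and $a'$, the bracket equals $D^i_t(v)-D^{i'}_{t-\ell}(v)-\ell\mu$. We can write

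$$A_\tau(t,\mu)=\rho_\tau t-\varphi_\tau(\mu),\qquad\rho_\tau=\lambda_i-\lambda_{i'},$$

where $\varphi_\tau$ is convex and piecewise linear with slopes in $[1,n]$.

**Lemma 5.2** *If the estimate rises in iteration $t\ge4n^2$, there is a nonempty list $\mathcal H$ of types such that*

$$\sum_{\tau\in\mathcal H}\rho_\tau=0,\qquad\sum_{\tau\in\mathcal H}A_\tau(t,\mu_t)\le0,\qquad A_\tau(t,\mu_{t-n})\ge0\ \text{ for all }\tau\in\mathcal H.$$

**Proof.** Take $u_h,W_h,\ell_h$ from Lemma 3.4. Let $i'_h$ be the class of a best walk of length $t-\ell_h$ from $u_h$. By Lemma 5.1, we may take this walk to be a shorter walk with $n$ copies of $Z_{i'_h}$ inserted. Prefixing $W_h$ gives a best walk of length $t$ from $u_{h+1}$, by (2). Let its class be $i_{h+1}\le i'_h$.

We claim that $\lambda_{i_{h+1}}=\lambda_{i'_h}$. Otherwise $W_h$ meets $Z_{i_{h+1}}$, and that cycle has the higher mean. Exchanging $p_{i_{h+1}}$ copies of $Z_{i'_h}$ for $p_{i'_h}$ copies of $Z_{i_{h+1}}$ would then give a better walk of the same length.

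Let $\mathcal H$ list the types $(u_h,\ i_h,\ t\bmod p_{i_h},\ i'_h,\ t\bmod p_{i'_h})$, with $h$ read cyclically. By the claim, the $\rho_\tau$ sum to zero. Taking $\ell=\ell_h$ in each minimum and using (3) gives the second statement. Finally, $t$ is a record of $u_h$, so for every $\ell\le n$,

$$D_t^{i_h}(u_h)-D^{i'_h}_{t-\ell}(u_h)\ge D_t(u_h)-D_{t-\ell}(u_h)\ge M_t-M_{t-\ell}\ge\ell\mu_{t-n}.\qquad\square$$

### 5.2 Counting the Rises

**Theorem 5.3** *For all real rewards and initial values, augmented value iteration with lazy tie-breaking finds the maximum mean in $O(n^4\log^2n)$ iterations.*

**Proof.** Suppose the estimate is still below $\mu^*$ after $4n^2+3nN+n$ iterations, where $N\ge1$. We show that $N=O(n^3\log^2n)$.

By Lemma 3.3, any $n$ consecutive iterations in this range contain a rise. For $k=0,\dots,N$, choose a rise $t_k$ with $0<t_k-4n^2-3nk\le n$. Then $2n<t_k-t_{k-1}<4n$. Put

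$$\nu_k=\mu_{t_k},\qquad\delta_k=\nu_k-\nu_{k-1}>0,\qquad\Lambda=\lceil\log_2(4nN)\rceil+2,\qquad B=64\Lambda^2.$$

For $k\ge1$, let $\mathcal H_k$ be the list of Lemma 5.2 at time $t_k$, and say that $k$ *uses* its types. There is a rise in $(t_{k-1},t_k-n]$, so $\mu_{t_k-n}>\nu_{k-1}$. Hence

$$A_\tau(t_k,\nu_{k-1})>0\quad\text{for }\tau\in\mathcal H_k. \tag{7}$$

*Step 1: charging indices to types.* For each type, discard the last $B$ indices that use it. Let $k$ be a remaining index and put $t'=t_k+Bn$. Each $\tau\in\mathcal H_k$ is also used by some $j\ge k+B$. If $\rho_\tau\le0$, then by (7)

$$A_\tau(t',\nu_k)\ge A_\tau(t_j,\nu_{j-1})>0.$$

On the other hand, the sum of $A_\tau(t,\nu_k)$ over $\mathcal H_k$ does not depend on $t$ and is at most zero. So some $\tau\in\mathcal H_k$ has $A_\tau(t',\nu_k)\le0$, and this type has $\rho_\tau>0$. We *charge* $k$ to one such type.

The function $\psi=\varphi_\tau/\rho_\tau$ is convex, with slopes in $[1/\rho_\tau,\,n/\rho_\tau]$. Every $k$ charged to $\tau$ satisfies

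$$\psi(\nu_{k-1})<t_k,\qquad\psi(\nu_k)\ge t_k+Bn. \tag{8}$$

Now discard the first and last index charged to each type. For any other $k$ charged to $\tau$, let $i$ be the first index charged to $\tau$ and let $j$ be the next one after $k$. Discard $k$ if $j-k>k-i$. In that case the distance from $i$ more than doubles, so this happens at most $\log_2N$ times for each type. In all we have discarded at most $(B+\Lambda)n^3$ indices.

*Step 2: a surviving index has an unusually large increment.* Let $k$ survive, with $\tau,i,j$ as above, and put $h=j-k\le k-i$. By (8) and convexity, the slope of $\psi$ beyond $\nu_k$ is at least $Bn/\delta_k$. Therefore

$$t_k+4hn\ge t_j>\psi(\nu_{j-1})\ge t_k+\frac{Bn}{\delta_k}(\nu_{j-1}-\nu_{k-1}),$$

which gives

$$\delta_k+\dots+\delta_{j-1}\le\frac{4h}B\,\delta_k. \tag{9}$$

By (8) we also have $Bn\le n\delta_k/\rho_\tau$, so $\rho_\tau\le\delta_k$. Applying (8) to $i$ and to $k$,

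$$\nu_{k-1}-\nu_i\le\rho_\tau\big(\psi(\nu_{k-1})-\psi(\nu_i)\big)\le\rho_\tau(t_k-t_i)\le4nN\delta_k .$$

Together with (9), this shows that

$$\delta_l\le4nN\delta_k\quad\text{whenever }|l-k|<h. \tag{10}$$

*Step 3: few indices survive.* Fix a power of two $H\le N$, and consider the survivors with $H\le h<2H$. Cut $\{1,\dots,N\}$ into at most $2N/H$ blocks of at most $H$ consecutive indices.

By (10), the increment of such a survivor is within a factor $4nN$ of the largest increment in its block. So in each block these increments lie in at most $\Lambda$ ranges of the form $[x,2x)$.

Fix a block and a range, and apply (9) to the first of these survivors. The increments from there to the end of the block sum to at most $16Hx/B$. So the block has at most $16H/B$ such survivors in that range.

There are at most $\Lambda$ choices of $H$. The number of survivors is thus at most

$$\Lambda\cdot\frac{2N}H\cdot\Lambda\cdot\frac{16H}B=\frac N2 .$$

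Hence $N\le2(B+\Lambda)n^3\le130\,n^3\Lambda^2$. Since $\Lambda=O(\log nN)$, this gives $N=O(n^3\log^2n)$. □

## 6 On Resetting the Values

The *resetting variant* returns to a fixed value vector after each rise [Mad02b, Section 5]. Each phase is a warm-started run from that vector and the current estimate, stopped at its first rise. The first estimate is the best cycle mean of a given initial policy.

The numbers $D_t(v)$ are now the same in every phase. This allows a count of thresholds, in the spirit of parametric shortest path algorithms [KO81].

**Lemma 6.1** *The resetting variant reaches $\mu^*$ within $2n^2$ phases of at most $n$ iterations each.*

**Proof.** The bound on the length of a phase is Lemma 3.3. For $1\le t\le n$, put

$$\theta(v,t)=\min_{1\le\ell\le t}\frac{D_t(v)-D_{t-\ell}(v)}{\ell}.$$

Suppose a phase raises the estimate from $\mu$ to $\mu'$ in its iteration $t$. Every vertex $u_h$ of Lemma 3.4 has a record at $t$, so $\theta(u_h,t)\ge\mu$. By (3), one of them has $\theta(u_h,t)\le\mu'$. So $[\mu,\mu']$ contains one of the $n^2$ numbers $\theta(v,t)$. Each number lies in at most two such intervals. □

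**Lemma 6.2** *For every $k\ge1$ there are a graph with $4k$ vertices and an initial policy for which resetting to zero takes $k^2$ phases of more than $3k$ iterations each.*

**Proof.** Take vertices $v_0,\dots,v_{4k-1}$, lane edges $v_i\to v_{i-1}$ of reward $0$, and a loop of reward $1$ at $v_0$. These edges form the initial policy. For $1\le i\le k$ and $3k\le l<4k$, add a back edge $v_i\to v_l$ of reward $(l-i+1)\,\kappa(i,l)$, where

$$\kappa(i,l)=k(l-3k)+k-i+2 .$$

Each cycle other than the loop has exactly one back edge, passes through $v_{2k}$, and has mean $\kappa(i,l)$. These means are $2,\dots,k^2+1$.

Let the reset vector be $0$ at $v_0$ and $-K$ elsewhere. The change of rewards in Lemma 2.1 turns it into the zero vector. Take $K$ so large that, in every phase and for each $i\ge1$, time $i$ is a strict record of $v_i$, with $D_i(v_i)=0$ attained only by the lane edge.

Consider a phase with estimate $\mu\in\{1,\dots,k^2\}$, and let $\kappa(i^*,l^*)=\mu+1$. For $t\ge i$, call $D_t(v_i)-(t-i)\mu$ the excess of $v_i$. For $t>i$ it is the largest of the following offers.

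- A lane edge offers the previous excess of its end vertex.
- The loop offers the previous excess of $v_0$ plus $1-\mu$.
- A back edge to $v_l$ with $l\le t-1$ offers the previous excess of $v_l$ plus $(l-i+1)(\kappa(i,l)-\mu)$.
- A back edge to $v_l$ with $l>t-1$ makes a negative offer, for large $K$.

By induction on $t$, no excess is positive up to time $l^*$. At time $l^*+1$, exactly $v_1,\dots,v_{i^*}$ have positive excess, each through its edge to $v_{l^*}$.

For $t\le k$ we have $D_t(v_{2k})=-K$, so $v_{2k}$ has no record and chooses its self-arc. For $k<t\le l^*$, the vertices $v_1,\dots,v_k$ hold their lane edges. So the first rise occurs at time $l^*+1>3k$, and the cycle formed has mean $\kappa(i^*,l^*)=\mu+1$. □

The two lemmas give the following.

**Theorem 6.3** *With lazy tie-breaking, the worst case of the resetting variant over all graphs and initial policies is $\Theta(n^2)$ phases and $\Theta(n^3)$ iterations.*

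## 7 Discussion

Value iteration needs $\Theta(n^2)$ iterations in the worst case to find an optimal cycle. Feeding back the best mean raises this to $\Theta(n^3)$ if the values are reset, and to $n^{4+o(1)}$ if they are kept. In our example the cause is that every rise, however small, erases the edge choices made so far along the optimal cycle. A steady supply of slightly better cycles keeps that cycle hidden.

A factor $\log^2n$ separates Theorems 4.4 and 5.3, and we do not know whether it can be removed. We made no attempt to optimize the constant in Theorem 4.4. Its graphs are sparse but have a few vertices of large out-degree, and the worst case with two actions per state is open. So is the worst case of the resetting variant on sparse graphs.
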